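# Sharp Exponents in the Dimension for the Constant-Step High-Order Dikin-Type Algorithm in a Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $r$-order Dikin-type affine scaling algorithm with a constant step size for $P_*(\kappa)$ linear complementarity problems, started at an interior feasible point whose complementarity products have bounded ratio. Let $m=\lfloor r/2\rfloor+1$. For fixed $r$, a suitable step keeps the iterates in a wide neighborhood of the central path and reduces the gap by a constant factor in
$$O\big(\min\{n,1+\kappa\}\,\max\{n,1+\kappa\}^{m/(2m-1)}\big)$$
iterations. Thus every even order attains the bound of the next odd order. For monotone problems the second-order bound drops from $n^{3/4}$ to $n^{2/3}$. For every fixed $r$ and $\kappa$, the exponent of $n$ is optimal among constant steps that keep the iterates in $N_\infty^-(\beta)$. The examples that prove this are linear programs started on the central path.

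**Keywords** complementarity problem; high-order affine scaling; wide neighborhood; iteration complexity; $P_*(\kappa)$-matrix.

**MR(2000) Subject Classification** 90C33; 90C51

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{1}$$
We assume that $M$ is a $P_*(\kappa)$-matrix [2] for a given $\kappa\ge 0$, that is,
$$x^TMx\ge-4\kappa\sum_{i:\,x_i[Mx]_i\ge0}x_i[Mx]_i\qquad\text{for all }x\in R^n.$$
The case $\kappa=0$ is the monotone LCP, which includes linear programming.

Let $\Omega^+=\{(x,s)>0: s=Mx+q\}$, $w=(x_is_i)_i$ and $\mu=x^Ts/n$. The central path consists of the points of $\Omega^+$ at which all $w_i$ are equal. We use two wide neighborhoods of it:
$$N(\tau)=\{(x,s)\in\Omega^+:\max w_i\le\tau\min w_i\},\qquad N_\infty^-(\beta)=\{(x,s)\in\Omega^+:\min w_i\ge(1-\beta)\mu\}.$$
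Note that $N(\tau)\subseteq N_\infty^-(1-1/\tau)$. Below, $L\ge1$ is the logarithm of the factor by which the gap $x^Ts$ is to be reduced.

Affine scaling methods, which go back to Dikin [3], use no explicit centering direction. Monteiro, Adler and Resende [4] showed that the primal-dual method with a power series of order $r$ needs $O(n^{(r+1)/(2r)}L^{1+1/r})$ iterations. Jansen, Roos and Terlaky [5] introduced the Dikin-type primal-dual direction and proved an $O(nL)$ bound, and [6] extended this approach to $P_*(\kappa)$-matrices. Hung and Ye [7] obtained $O(n^{(r+1)/(2r)}L)$ for an $r$-order path-following method in a wide neighborhood. Jansen, Roos, Terlaky and Ye [8] obtained the same bound for the $r$-order Dikin-type method. Gong and Zhang [1] gave the bound $O((1+\kappa)^2n^{3/2+1/(2r)}L)$ for the latter method on $P_*(\kappa)$-LCPs. Among methods that do use centering, the bound $O((1+\kappa)\sqrt nL)$ is known in a wide neighborhood [9], and Ma, Végh and Vladu [10] recently proved $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}L)$.

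The purpose of a high order is to bring the exponent of $n$ down towards $1/2$. We ask how much a given order really achieves. The exponent $(r+1)/(2r)$ common to [4,7,8] comes from bounding the truncation error of each step separately. For even $r$ it turns out to be too large, because the leading errors telescope along the iteration. Put
$$m=\lfloor r/2\rfloor+1,\qquad \rho=2m-1,\qquad K_r=\min\{n,1+\kappa\}\,\max\{n,1+\kappa\}^{m/\rho}. \tag{2}$$
Thus $\rho=r$ for odd $r$ and $\rho=r+1$ for even $r$. We prove the following for fixed $r$.

* From a start in $N(\tau_0)$, with $\tau_0$ fixed, the algorithm of [1,8] with a suitable constant step needs $O(K_rL)$ iterations (Theorem 1 and Corollary 1). Only the step size is changed.
* A constant step $\alpha\ge Cn^{-1/(2\rho)}$ drives the iterates out of $N_\infty^-(\beta)$ on some linear program, even from a central start (Theorem 2). Here $C=C(r,\beta)$ and $n\ge C$. Hence $m/\rho$ is the exact exponent of $n$ for constant steps that preserve the neighborhood.

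| $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| exponent in [7,8] | 1 | 3/4 | 2/3 | 5/8 | 3/5 | 7/12 |
| exact exponent $m/\rho$ | 1 | 2/3 | 2/3 | 3/5 | 3/5 | 4/7 |

Table 1. Exponent of $n$ in the iteration bound

With a logarithmic order our bound becomes $O(\min\{(1+\kappa)\sqrt n,\ n\sqrt{1+\kappa}\}L)$, which for such starts replaces the factor $n^{9/8}$ of [10] by $n$. Our assumption on the start is stronger than that of [1], where any point of $N_\infty^-(\beta)$ is allowed. We do not claim that the dependence on $\kappa$ is optimal, and the lower bound does not cover variable step sizes.

The proofs follow a corrected vector of products instead of $w$. Such modified invariants are a standard tool in numerical integration [11], where the extra accuracy of even-order schemes for the energy of linear oscillators is also familiar. Lemma 1 is close in spirit to Kellogg's sector theorem [12]. Repeated constraints were used to steer the central path in [13]. For earlier lower bounds on long-step methods see [14].

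Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm. Products, quotients, absolute values and inequalities of vectors are componentwise.

## 2. The $r$-order algorithm

For a positive pair $z=(x,s)$ and a vector $a$, define $\Delta z^{(j)}(z,a)=(\Delta x^{(j)},\Delta s^{(j)})$ by
$$\Delta s^{(j)}=M\Delta x^{(j)},\qquad s\Delta x^{(j)}+x\Delta s^{(j)}=\begin{cases}a,&j=1,\\ -\sum_{i=1}^{j-1}\Delta x^{(i)}\Delta s^{(j-i)},&j\ge2.\end{cases} \tag{3}$$
These are the Taylor coefficients of the curve $z(t)$ determined by
$$z(0)=z,\qquad s(t)-s=M(x(t)-x),\qquad x(t)s(t)=xs+ta. \tag{4}$$
Since $\Delta z^{(j)}$ is homogeneous of degree $j$ in $a$, the step size $\alpha$ can be absorbed into $a$. The algorithm of [1,8] then reads as follows.

Step 1. Choose $z^0\in\Omega^+$, $\alpha>0$ and $\varepsilon>0$. Set $k=0$.

Step 2. Stop if $(x^k)^Ts^k\le\varepsilon$.

Step 3. Put $w^k=x^ks^k$ and $a^k=-\alpha (w^k)^2/\|w^k\|$, and solve (3) for $j=1,\dots,r$.

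Step 4. Set $z^{k+1}=z^k+\sum_{j=1}^r\Delta z^{(j)}(z^k,a^k)$, increase $k$ by one and return to Step 2.

An iteration uses one matrix factorization and $r$ solves. We mark the next iterate by $+$. By (3),
$$w^+=w+a+\sum_{1\le i,j\le r,\ i+j>r}\Delta x^{(i)}\Delta s^{(j)}. \tag{5}$$

## 3. Global convergence

In Lemmas 1, 2 and 4 we fix $z=(x,s)\in N(\tau)$ and put
$$G=2\sqrt{\tau(1+2\kappa)},\qquad \delta=\frac1{30\min\{G,\sqrt n\}},\qquad R=\frac{\delta}{6G\sqrt n}.$$
For a complex pair $(f,g)$ let $\|(f,g)\|_z=\max\{\|f/x\|,\|g/s\|\}$.

**Lemma 1** *Let $p,b\in C^n$ with $\|p\|\le6\delta$. Then the system*
$$sv=M(xu),\qquad u+(e+p)v=b \tag{6}$$
*has a unique solution, and $\|u\|,\|v\|\le3G\|b\|$.*

**Proof** First let $p\in[-\frac12,\frac12]^n$ and let $u,v,b$ be real. Put $f=\sqrt{w/(e+p)}\,u$ and $g=\sqrt{w(e+p)}\,v$. Then $fg=(xu)\,M(xu)$ and $f_ig_i\le(f_i+g_i)^2/4$. The $P_*(\kappa)$ property gives $f^Tg\ge-\kappa\|f+g\|^2$, and hence the standard estimate [2]
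$$\|f\|^2+\|g\|^2\le(1+2\kappa)\|f+g\|^2.$$
Since $f+g=\sqrt{w/(e+p)}\,b$, we obtain
$$\|u\|,\|v\|\le G\|b\|. \tag{7}$$
In particular, (6) is nonsingular on this real cube. Separating real and imaginary parts extends (7) to complex $b$.

Now let $p$ be complex. If $G\le\sqrt n$, then $\|p\|_\infty\le1/(5G)$. We apply (7) to $u+v=b-pv$. A Neumann series gives a unique solution, with $\|u\|,\|v\|\le\frac54G\|b\|$.

If $G>\sqrt n$, then $\|p\|_1\le1/5$. Eliminate $v$ from (6), and let $D(p)$ be the determinant of the resulting system. The variable $p_i$ occurs only in row $i$. By Cramer's rule, $D$, $Du$ and $Dv$ are therefore affine in each $p_i$. Any such function $\varphi$ satisfies
$$\varphi(p)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\varphi(\sigma/2)\,\pi_\sigma,\qquad \pi_\sigma=\prod_i(1+2\sigma_ip_i).$$
Here $|\pi_\sigma-1|\le\exp(2/5)-1<1/2$. The numbers $D(\sigma/2)$ have a common sign, since $D$ does not vanish on the cube. Let $\bar D$ be the mean of their absolute values. Then $|D(p)|\ge\bar D/2$, whereas (7) gives $\|Du\|,\|Dv\|\le\frac32\bar DG\|b\|$. □

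**Lemma 2** *For every $a\in C^n$ and $j\ge1$, the function $z'\mapsto\Delta z^{(j)}(z',a)$ is holomorphic on the ball $\|z'-z\|_z<\delta$, and there*
$$\|\Delta z^{(j)}(z',a)\|_z\le\delta\,(\|a/w\|_\infty/R)^j. \tag{8}$$
*The curve (4) through $z'$ is holomorphic for $|t|\,\|a/w\|_\infty<R$ and stays within distance $\delta$ of $z'$.*

**Proof** Write $z'=(x(e+p_1),s(e+p_2))$ and look for the curve in the form $z'+(xu,sv)$. Its equations are (6) with
$$p=\frac{p_1-p_2+u}{e+p_2},\qquad b=\frac{ta}{w(e+p_2)}.$$
If $\|u\|<3\delta$ and $|t|\,\|a/w\|_\infty<R$, then $\|p\|\le6\delta$ and $3G\|b\|\le\delta$.

Consider the map that sends $u$ to the first component of the solution of (6) with these $p$ and $b$. By Lemma 1 it maps the ball of radius $3\delta$ holomorphically into the closed ball of radius $\delta$. By Cauchy's estimate it is a contraction with factor $1/2$ on the latter ball. Its iterates converge uniformly, so the fixed point is holomorphic in $(t,z')$. It vanishes at $t=0$ and satisfies $\|u\|,\|v\|\le\delta$.

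The Taylor coefficients in $t$ solve (3) at $z'$, and this system is nonsingular by Lemma 1. Cauchy's estimate now gives (8). □

The next lemma is the source of the cancellation. Let $X,Y$ be indeterminates, let $T(X)=\sum_{i=0}^rX^i/i!$, and put
$$E(X,Y)=T(X)T(Y)-T(X+Y)=\sum_{1\le i,j\le r,\ i+j>r}\frac{X^iY^j}{i!\,j!}.$$

**Lemma 3** *There are a real number $\gamma\ne0$ and a real polynomial $b(X,Y)=\sum b_{ij}X^iY^j$, with $i,j\ge1$ and $r\le i+j\le\rho$, such that*
$$E\equiv(\exp(X+Y)-1)\,b+\gamma(XY)^m \tag{9}$$
*modulo terms of degree greater than $2m$. If $r=1$, then $\gamma=1$.*

**Proof** Substituting $T(X)=\exp X-\frac{X^{r+1}}{(r+1)!}-\frac{X^{r+2}}{(r+2)!}-\cdots$, we find
$$E(X,-X)=T(X)T(-X)-1=\gamma'X^{2m}+O(X^{2m+1}),$$
where $\gamma'=-2/(r+1)!$ for odd $r$ and $\gamma'=2(r+1)/(r+2)!$ for even $r$. Put $\gamma=(-1)^m\gamma'$.

The part of $E-\gamma(XY)^m$ of degree at most $2m$ has no terms of degree below $r+1$. It vanishes on the lines $X=0$, $Y=0$ and $X+Y=0$, so it is divisible by $XY(X+Y)$. Divide it by $X+Y$, multiply by the power series $(X+Y)/(\exp(X+Y)-1)$, and keep the terms of degree at most $\rho$. This gives $b$. □

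Define the correction
$$B(z,a)=\sum b_{ij}\,i!\,j!\,\Delta x^{(i)}(z,a)\,\Delta s^{(j)}(z,a).$$
For $r=2$ its leading term is $\frac12\Delta x^{(1)}\Delta s^{(1)}$. The correction is used only in the analysis.

**Lemma 4** *Let $a\in R^n$ satisfy $|a|\le hRw$ with $0<h\le1/4$, and let $z^+=z+\sum_{j=1}^r\Delta z^{(j)}(z,a)$.*

(i) *We have $z^+\in\Omega^+$ and $|w^+-w-a|\le\delta^2(2h)^{r+1}w$.*

(ii) *Let $|a^+-a|\le\nu hRw$ with $\nu\le1$, and put $B=B(z,a)$, $B^+=B(z^+,a^+)$. Then $B$ and $B^+$ are $O(\delta^2h^r)w$, and*
$$(w^+-B^+)-(w-B)=a+\gamma(m!)^2\Delta x^{(m)}\Delta s^{(m)}+O\big(\delta^2(h^{2m+1}+\nu h^r)\big)w. \tag{10}$$
*The implied constants depend only on $r$.*

**Proof** (i) By (8), $\|z^+-z\|_z\le\delta/3$, so $z^+\in\Omega^+$. Also
$$|\Delta x^{(i)}\Delta s^{(j)}|\le\delta^2h^{i+j}w\qquad(i,j\ge1). \tag{11}$$
Hence the sum in (5) is at most $2r\delta^2h^{r+1}w\le\delta^2(2h)^{r+1}w$ in absolute value.

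(ii) By Lemma 2,
$$|B(z',a')|\le O(\delta^2h^r)\,w\quad\text{for complex }z',a'\text{ with }\|z'-z\|_z<\delta,\ |a'|\le3hRw. \tag{12}$$
This bounds $B$ and $B^+$.

For a polynomial $f(X,Y)$ divisible by $XY$, let $[f]$ be the vector obtained by replacing each $X^iY^j$ by $i!\,j!\,\Delta x^{(i)}\Delta s^{(j)}$. Then $B=[b]$, and (5) says that $w^+-w-a=[E]$.

The curve through $z(t)$ with the same $a$ is a shift of the curve $z(\cdot)$. Therefore
$$\varphi(t):=B(z(t),a)=\sum b_{ij}\frac{d^ix(t)}{dt^i}\frac{d^js(t)}{dt^j},$$
and Leibniz's rule gives $\varphi^{(l)}(0)=[(X+Y)^lb]$. By Lemma 2 and the Schwarz lemma, $\|z(t)-z\|_z\le\delta h|t|$ for $|t|<1/h$. So (12) bounds $\varphi$ on this disc, and
$$\varphi(1)-\varphi(0)=\big[\big((X+Y)+\tfrac12(X+Y)^2\big)b\big]+O(\delta^2h^{r+3})w.$$
Since $r+3\ge2m+1$, it follows from (9) and (11) that
$$B(z(1),a)-B=[E]-\gamma[(XY)^m]+O(\delta^2h^{2m+1})w.$$

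Finally, $z^+$ and $z(1)$ lie within $\delta/3$ of $z$, and $\|z^+-z(1)\|_z\le2\delta h^{r+1}$. Cauchy's estimate applied to (12) gives
$$B^+-B(z(1),a)=O\big(\delta^2h^r(h^{r+1}+\nu)\big)w.$$
As $r\ge m$, this proves (10). □

**Theorem 1** *Let $r\ge1$ and $1\le\tau_0<\tau$. There is $c=c(r,\tau_0,\tau)>0$ with the following property. If $z^0\in N(\tau_0)$ and $0<\alpha\le c\sqrt n/K_r$, then all iterates lie in $N(\tau)$ and*
$$(x^k)^Ts^k\le2\exp\Big(-\frac{\alpha k}{2\tau\sqrt n}\Big)(x^0)^Ts^0.$$
*For odd $r$ the constant $c$ can be chosen independently of $r$.*

**Proof** Put $\theta=\alpha/\sqrt n$. At a point of $N(\tau)$ we have $a_i=-\lambda_iw_i$, where
$$\lambda_i=\alpha w_i/\|w\|\in[\theta/\tau,\ \tau\theta].$$
So we may take $h=\tau\theta/R$ in Lemma 4. With $\Lambda=\max\{G,\sqrt n\}$ we have
$$1/R=180\min\{G,\sqrt n\}^2\Lambda,\qquad \delta^2/R=\Lambda/5.$$
Since $\theta\le c/K_r$, there is $C_\tau$ depending only on $\tau$ such that
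$$h\le C_\tau c\,\Lambda^{-1/\rho},\qquad \delta^2(2h)^{2m}=\tfrac25\tau\theta\Lambda(2h)^\rho\le\tau(2C_\tau c)^\rho\theta. \tag{13}$$

Define $\hat w^k=w^k$ for odd $r$, and $\hat w^k=w^k-B(z^k,a^k)$ for even $r$. Let $\chi>0$ be a small number, to be chosen in terms of $\tau_0$ and $\tau$. We claim that for small $c$, every step from a point of $N(\tau)$ satisfies $h\le\chi$ and
$$|\hat w-w|\le\chi w,\qquad|\hat w^+-w^+|\le\chi w^+,\qquad|\hat w^+-\hat w-a|\le\chi\theta w. \tag{14}$$

For odd $r$ we have $r+1=2m$, and the claim follows from Lemma 4(i) and (13), uniformly in $r$. For even $r$, Lemma 4(i) gives $w_i^+/w_i=1+O(\theta+h^{r+1})$. The same then holds for $a_i^+/a_i$, so Lemma 4(ii) applies with $\nu=O(\theta+h^{r+1})$. Together with (11) it gives
$$\hat w^+-\hat w-a=O(\delta^2h^{2m}+\theta h^r)w,$$
and $B,B^+=O(h^r)w$. The claim again follows from (13).

By (14),
$$\hat w_i^+=\hat w_i(1-\lambda_i+\chi_i),\qquad|\chi_i|\le4\chi\tau\theta.$$
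For small $\chi$, all these factors lie in $[1-2\tau\theta,\ 1-\theta/(2\tau)]$. Note also that $\tau\theta\le h\le\chi$.

Fix $\tau_0<\tau_1<\tau_2<\tau$. We show by induction that $z^k\in N(\tau)$ and $\hat w_i^k\le\tau_2\hat w_j^k$ for all $i,j$. For $k=0$ this follows from (14). For the inductive step we distinguish two cases, taking $\chi$ small in each.

If $\hat w_i\ge\tau_1\hat w_j$, then $w_i/w_j\ge(1+\tau_1)/2$. Hence
$$\lambda_i-\lambda_j\ge(\tau_1-1)\theta/(2\tau)\ge|\chi_i|+|\chi_j|,$$
and the quotient $\hat w_i/\hat w_j$ does not increase. If $\hat w_i<\tau_1\hat w_j$, the new quotient is at most $\tau_1/(1-2\chi)\le\tau_2$.

Thus $\hat w_i^+\le\tau_2\hat w_j^+$ in both cases, and (14) gives $z^+\in N(\tau)$. This completes the induction. Finally $\hat w^k\le(1-\theta/(2\tau))^k\hat w^0$, which with (14) gives the bound on the gap. □

**Corollary 1** *Let $z^0\in N(\tau_0)$ and $\alpha=c\sqrt n/K_r$. For $\varepsilon\le(x^0)^Ts^0$ the algorithm stops after at most*
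$$\Big\lceil\frac{2\tau}{c}K_r\log\frac{2(x^0)^Ts^0}{\varepsilon}\Big\rceil$$
*iterations. For fixed $\tau_0,\tau$ this is $O((1+\kappa)n^{2/3}L)$ when $r=2$. It is $O(\min\{(1+\kappa)\sqrt n,\ n\sqrt{1+\kappa}\}L)$ when $r$ is odd and $r\ge\log\max\{n,1+\kappa\}$.*

**Proof** Apply Theorem 1. In the last case $c$ does not depend on $r$, and $\max\{n,1+\kappa\}^{1/(2\rho)}<2$. □

The cancellation also improves the bound of [4] for the classical direction.

**Corollary 2** *Let $\kappa=0$, fix an even $r$ and $\tau_0\ge1$, and let $z^0\in N(\tau_0)$. Replace $a^k$ in Step 3 by $-\theta w^k$. For a suitable constant step $\theta$, the gap is reduced by the factor $\exp(-L)$ within*
$$O\big(n^{\frac{r+2}{2r+2}}L^{1+\frac1{r+1}}+\sqrt n\,L^{1+\frac1r}\big)$$
*iterations.*

**Proof** Take $\theta=c\min\{(n^mL)^{-1/\rho},\ n^{-1/2}L^{-1/r}\}$. While the iterates lie in $N(4\tau_0)$, Lemma 4 applies with $h=O(\theta\sqrt n)$. As above it gives
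$$\hat w_i^+=\hat w_i\big(1-\theta+O(h^{2m}+\theta h^r)\big).$$
Over $\lceil(L+1)/\theta\rceil$ steps the error terms sum to $O(c)$. For small $c$, induction shows that during these steps $w_i^k$ stays within a factor $2$ of $(1-\theta)^kw_i^0$. This keeps the iterates in $N(4\tau_0)$ and gives the required reduction. □

## 4. Worst-case examples

We now show that the term $\gamma(m!)^2\Delta x^{(m)}\Delta s^{(m)}$ in (10) can accumulate. We build a linear program in which one slack traces a rapidly oscillating periodic function. The function is chosen so that the corresponding product decreases over each period.

The building block is the equation $u=v'/(1-y)-v/y$, with the solution
$$y=\psi(u;v,v')=\frac{2v}{v+v'-u+\sqrt{(u+v-v')^2+4vv'}}.$$
For real $u$ and positive $v,v'$ this is the unique root in $(0,1)$, and it increases with $u$.

The formula is holomorphic for $|\operatorname{Im}u|\le1$ and $|v-1|,|v'-1|\le1/10$. At each end of this strip it is holomorphic in $(1/u,v,v')$, with expansions $-v/u+O(u^{-2})$ on the left and $1-v'/u+O(u^{-2})$ on the right. It never equals $0$ or $1$. Writing $\langle u\rangle=1+|u|$, we therefore have on this domain
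$$\partial_u\psi=O(\langle u\rangle^{-2}),\qquad\partial_v\psi,\ \partial_{v'}\psi=O(\langle u\rangle^{-1}),\qquad\frac1\psi,\ \frac1{1-\psi}=O(\langle u\rangle). \tag{15}$$
Put $\psi_0(u)=\psi(u;1,1)$. Then $\psi(u;v,v)=\psi_0(u/v)$ for real $v$ near $1$, and $\psi_0'$ is a probability density on the real line.

**Lemma 5** *There is a smooth positive periodic function $\Phi$ such that $F=\Phi*\psi_0'$ satisfies $F^{(r)}(0)<0$, and the periodic function*
$$g=\gamma\,F^{(m)}\,(1/F)^{(m)}$$
*has mean value $\bar g<0$.*

**Proof** Let $f_A(t)=\sqrt{1+A^2\cos^2t}$ and $F_A=f_A+A\cos t$. Then $1/F_A=f_A-A\cos t$, so
$$I_A:=\int_0^{2\pi}F_A^{(m)}(1/F_A)^{(m)}dt=\int_0^{2\pi}(f_A^{(m)})^2dt-\pi A^2.$$
For small $A>0$ we have $f_A^{(m)}=O(A^2)$, hence $I_A<0$.

As $A\to\infty$, $f_A/A$ tends uniformly to $|\cos t|$. If $m\ge2$, this limit has no $m$-th weak derivative in $L^2$. Hence $\|f_A^{(m)}\|_{L^2}/A\to\infty$, and $I_A>0$ for large $A$. Since $\gamma=1$ when $m=1$, we can in every case fix $A$ with $\gamma I_A<0$.

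Take $\Phi(t)=F_A(t/\ell)$. As $\ell\to\infty$, $F(\ell t)$ tends to $F_A(t)$ uniformly with each derivative. So $\bar g<0$ for some $\ell$, which we fix. As $F$ is periodic and nonconstant, a translation of $\Phi$ gives $F^{(r)}(0)<0$. □

The function $F$ is positive on the real line and holomorphic in a strip around it. Fix $t_*\in(0,1/8]$ and $P$ such that $2/|F(\zeta)|\le P-1$ for $|\operatorname{Im}\zeta|\le3t_*$.

**The example** Let $Q$ be an integer and $\omega$ a real number. We consider the limit $Q\to\infty$, $\omega/Q\to\infty$, with $r$ and $\Phi$ fixed. Put
$$H=\lfloor\omega/Q\rfloor,\qquad J=\lceil Q^2\omega^2\rceil,\qquad c_j=\Phi\Big(\frac jQ\Big)-\Phi\Big(\frac{j-1}Q\Big)=O(1/Q)\quad(-2HQ<j\le2HQ).$$
The variables are $x_1,\dots,x_J$, the pairs $y_j,y_j'$, and $p$. With the abbreviation $\xi=\omega(1-J^{-1}\sum_ix_i)$, their slacks are as follows.

| variable | slack |
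|---|---|
| $x_i$ | $S=S_0-(\omega/J)\sum_jy_j$ |
| $y_j$ | $y_j'-(\xi-j/Q+c_jp)$ |
| $y_j'$ | $1-y_j$ |
| $p$ | $\sigma=\Phi(-2H)+\sum_jc_jy_j$ |

Table 2. The example

The constant $S_0$ is chosen in Lemma 6. This block has $J+8HQ+1\le2J$ variables. We may append any number of further variables, each with constant slack $1$. Separating the $y_j$ from all other variables puts $M$ in the form $\begin{pmatrix}0&U\\-U^T&0\end{pmatrix}$. So the LCP is the optimality system of a linear program.

If $v_j,v_j'$ denote the complementarity products of $y_j,y_j'$, then
$$y_j=\psi(\xi-j/Q+c_jp;\ v_j,v_j'). \tag{16}$$
Call a point of $\Omega^+$ *regular* if

* $x_1=\dots=x_J$, and their common product $\bar w$ satisfies $|\bar w-1|\le Q^{-1/2}$;
* $0\le\xi\le H$ and $w_p:=p\sigma\le2$;
* all products other than $w_p$ lie within $(\log H)^{-2}$ of $\bar w$.

At a regular point $\mu=1+o(1)$ and $\|w\|=(1+o(1))\sqrt n$.

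**Lemma 6** *For a suitable $S_0$ there is a regular point with $w=e$ and $\xi=0$. At every regular point, the curve (4) with $a=-\sqrt n\,w^2/(\omega\|w\|)$ is holomorphic for $|t|<t_*$. Uniformly in the point and in $t$,*
$$\xi(t)=\xi+t+o(1),\qquad\sigma(t)=F(\xi+t)+o(1),\qquad p(t)=\frac{w_p}{F(\xi+t)}+o(1). \tag{17}$$
*Along this curve the relative changes of $x_i$ and $S$ are $O(1/\omega)$. Those of $y_j$, $y_j'$ and their slacks are $O(\langle\xi-j/Q\rangle^{-1})$.*

**Proof** For $0\le\xi\le H$ we have
$$\sum_j\langle\xi-j/Q\rangle^{-2}=O(Q),\qquad\sum_j\langle\xi-j/Q\rangle^{-1}=O(Q\log H). \tag{18}$$
Let $\bar w$ be real with $|\bar w-1|\le Q^{-1/2}$. Let $\zeta,\pi,v_j,v_j'$ be complex, with $|\zeta-\xi|\le3t_*$, $|\pi|\le2P$ and $v_j,v_j'=\bar w+O((\log H)^{-2})$. We first show that
$$\Phi(-2H)+\sum_jc_j\psi(\zeta-j/Q+c_j\pi;\ v_j,v_j')=F(\zeta)+o(1). \tag{19}$$

By (15) and (18), replacing $v_j,v_j'$ by $\bar w$ changes the left side by $O(1/\log H)$. Deleting $c_j\pi$ changes it by $O(1/Q)$. The remaining sum is within $O(1/Q)$ of $\int_{-2H}^{2H}\Phi'(t)\psi_0((\zeta-t)/\bar w)\,dt$. After integration by parts, the left side of (19) becomes
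$$\int_{-2H}^{2H}\Phi(t)\,\psi_0'\Big(\frac{\zeta-t}{\bar w}\Big)\frac{dt}{\bar w}+o(1).$$
Since $\bar w\to1$, $H\to\infty$ and $\psi_0'(u)=O(\langle u\rangle^{-2})$, this is $F(\zeta)+o(1)$ uniformly. So (19) holds.

For real data the left side of (19) is nondecreasing in $\pi$. Thus $\sigma\ge F(\xi)-o(1)$ whenever $p\ge0$. This has two consequences. First, $p\le P$ at every regular point. Second, for $x_i=v_j=v_j'=1$ the equation $p\sigma=1$ has a positive root. Choosing $S_0$ so that $S=1$ there, and setting the appended variables to $1$, gives the required central point.

Now fix a regular point. Along the curve each product changes by $O(1/\omega)$, and $\bar w(t)=\bar w(1-td/\omega)$ with $d=1+o(1)$. Given $(\zeta,\pi)$ as above, define $y_j$ by (16), with $(\zeta,\pi)$ in place of $(\xi,p)$ and with the products $v_j(t),v_j'(t)$. Then define $S$ and $\sigma$ by Table 2. Equations (4) are solved by the fixed points of
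$$(\zeta,\pi)\longmapsto\big(\omega(1-\bar w(t)/S),\ w_p(t)/\sigma\big). \tag{20}$$

Since $\langle\xi-j/Q\rangle\le\omega$, the bounds (15) give
$$y_j-y_j(0)=O(\langle\xi-j/Q\rangle^{-2}). \tag{21}$$
By (18), $S-S(0)=O(\omega Q/J)=o(1/\omega)$. Also $\bar w/S(0)=1-\xi/\omega=1+o(1)$. With (19), it follows that the map (20) equals
$$\big(\xi+t,\ w_p/F(\zeta)\big)+o(1).$$

On the smaller polydisc $|\zeta-\xi|\le2t_*$, $|\pi|\le P$, this approximation also holds for first derivatives, by Cauchy's estimate. So (20) maps that polydisc into itself, and its second iterate is a contraction. The unique fixed point is holomorphic in $t$ and equals $(\xi,p)$ at $t=0$. It therefore gives the curve (4), and (17) follows.

The claims on relative changes follow from $x_i(t)=\bar w(t)/S(t)$, from (21), and from the last bound in (15). □

**Theorem 2** *For every $r\ge1$ and $\beta\in(0,1)$ there is $C=C(r,\beta)$ with the following property. For all $n\ge C$ and all $\alpha\ge Cn^{-1/(2\rho)}$ there is an $n$-dimensional LCP, arising from a linear program, with a central point $z^0$ such that the $r$-order algorithm with step $\alpha$ leaves $N_\infty^-(\beta)$. Until it does so, the gap exceeds half its initial value.*

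**Proof** Suppose not. Then the assertion fails along a sequence of pairs $(n,\alpha)$ with $n\to\infty$ and $V:=\alpha n^{1/(2\rho)}\to\infty$. Put $\theta=\alpha/\sqrt n=Vn^{-m/\rho}$. We use the example, padded to dimension $n$ and started at the central point of Lemma 6. One iteration evaluates the $r$-th Taylor polynomial of the curve of Lemma 6 at
$$t=\eta:=\theta\omega.$$
Passing to a subsequence, we may assume that $\theta$ is bounded away from zero or tends to zero.

In the first case take $\omega=n^{1/4}$ and $Q=\lfloor n^{1/8}\rfloor$. Then $J=o(n)$ and $\eta\to\infty$. By (17) and Cauchy's estimate, the first iteration gives
$$\sigma^+=\sum_{j=0}^r\big(F^{(j)}(0)/j!+o(1)\big)\eta^j<0,$$
a contradiction.

In the second case define $\omega$ by $\eta^{2m}=Q^2\theta$. Let $Q\to\infty$ so slowly that $Q^5\le V$ and $Q^{2m+1}\eta\to0$. Then
$$\omega=Q^2\eta^{-\rho},\qquad H=\lfloor Q\eta^{-\rho}\rfloor,\qquad\eta\log^2H\to0.$$
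Moreover $Q^2\omega^2=Q^{2+2/m}\theta^{-\rho/m}\le Q^4n/V=o(n)$, so the example fits in dimension $n$.

Let $k_1=\lfloor H/(2\eta)\rfloor$. We prove by induction that $z^0,\dots,z^{k_1}$ are regular. Suppose that $z^0,\dots,z^{k-1}$ are regular, where $k\le k_1$. Their gaps are $(1+o(1))n$, so by our supposition $z^0,\dots,z^k$ lie in $N_\infty^-(\beta)$. All estimates below are uniform in $l<k\le k_1$.

*The variable $\xi$.* The $x_i$ remain equal by symmetry. By (17),
$$\xi^{l+1}-\xi^l=(1+o(1))\eta. \tag{22}$$
Hence $0\le\xi^k\le H$.

*The products other than $w_p$.* By (5), each of them is updated by the common map $v\mapsto v-\alpha v^2/\|w^l\|$ plus an error. This map is $1$-Lipschitz on $[0,2]$. By Lemma 6 and Cauchy's estimate, the error is

* $O(\eta^{r+1}\omega^{-2})$ for the $x_i$;
* $O(\eta^{r+1}\langle\xi^l-j/Q\rangle^{-2})$ for $y_j$ and $y_j'$;
* zero for the appended variables.

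By (22) and $k\le\omega/\eta$, the errors of each product sum to $O(\eta^r)$. So these products differ from each other by $O(\eta^r)=o((\log H)^{-2})$. They differ from $1$ by $O(k\theta+\eta^r)=O(1/Q)$.

*The product $w_p$.* Apply Lemma 4 to the block in Table 2, which is a monotone LCP of dimension at most $2J$. Its products lie in $[(1-\beta)/2,\,2]$. We may therefore take $h=O(\theta\sqrt J)=O(Q\eta)$ and $\nu=O(\theta+h^{r+1})$. By the choice of $Q$, both the remainder in (10) and $a_p=O(\theta)$ are $o(\eta^{2m})$.

Let $\hat w_p=w_p-B_p=w_p+o(1)$. By (17), the main term of (10) in this coordinate is $\eta^{2m}(w_p\,g(\xi)+o(1))$. Thus
$$\log\hat w_p^{\,l+1}-\log\hat w_p^{\,l}=\eta^{2m}\big(g(\xi^l)+o(1)\big).$$
By (22) and the periodicity of $g$,
$$\eta\sum_{l<k}g(\xi^l)=\int_0^{\xi^k}g(t)\,dt+o(k\eta)=(\bar g+o(1))k\eta+O(1).$$
Since $\bar g<0$, we conclude that
$$\log w_p^k\le\tfrac12\bar g\,k\eta^{2m}+o(1). \tag{23}$$
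In particular $w_p^k\le2$, so $z^k$ is regular. This completes the induction.

Finally $k_1\eta^{2m}=(\frac12+o(1))Q\to\infty$. By (23), $w_p^{k_1}\to0$, whereas $\mu\to1$. So $z^{k_1}\notin N_\infty^-(\beta)$, a contradiction. □

**Corollary 3** *Fix $r$, $\beta$ and $\kappa$. Call a constant step $\alpha$ admissible in dimension $n$ if, for every $P_*(\kappa)$-LCP of that dimension and every central start, all iterates lie in $N_\infty^-(\beta)$. As $n\to\infty$, the supremum of the admissible steps is $\Theta(n^{-1/(2\rho)})$. The best worst-case iteration count from a central start with an admissible step is*
$$\Theta\big(n^{m/(2m-1)}L\big),\qquad m=\lfloor r/2\rfloor+1.$$

**Proof** Theorem 1 with $\tau_0=1$ and $\tau=1/(1-\beta)$ gives an admissible step of this size, together with the upper bound on the iterations. By Theorem 2, every admissible step is $O(n^{-1/(2\rho)})$. For $M=0$ and $q=x^0=e$, each iteration multiplies the gap by exactly $1-\alpha/\sqrt n$. This instance therefore needs $\Omega(\sqrt nL/\alpha)=\Omega(n^{m/\rho}L)$ iterations. □
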